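# Komlós–Major–Tusnády approximation of the empirical two-sample $U$-statistic with $\beta$-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the empirical two-sample $U$-process of a stationary $\beta$-mixing sequence with its Gaussian limit, uniformly in both parameters and for an arbitrary measurable kernel. If $\beta(k)=O(k^{1-p})$ for some $p>2$, the error is $n^{1/p-1/2}$ up to logarithms, and this exponent is optimal for every $p$. Under geometric mixing, the error is $n^{-1/2}$ up to logarithms. For $p>3$ and for geometric mixing, these rates are new even for the ordinary empirical process. We apply them to change-point tests.

## 1. Introduction and main results

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with law $\mu$ on a standard Borel space $\mathcal X$, and let $g\colon\mathcal X^2\to\mathbb R^d$ be measurable. Cutting the sample at time $[nt]$ and recording the values of $g$ across the cut gives the two-sample empirical $U$-process
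$$
e_n(s,t)=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n\big(\mathbf 1\{g(X_i,X_j)\le s\}-\mathbb P\{g(X_i,X_j)\le s\}\big),\qquad s\in\mathbb R^d,\ t\in[0,1].
$$
Inequalities between vectors are coordinatewise. We write $e_n'$ for the process in which the probabilities are replaced by the pooled frequency $\binom n2^{-1}\sum_{1\le i<j\le n}\mathbf 1\{g(X_i,X_j)\le s\}$. Such processes underlie the Wilcoxon and Hodges–Lehmann change-point tests [5, 9, 10].

For $d=1$, Dehling, Giraudo and Sharipov [11] obtained a Gaussian limit for $e_n$ on $[-R,R]\times[0,1]$. They assumed uniformly bounded densities for $g(x,X_0)$ and $g(X_0,x)$, a rate of strong mixing, and $\sum k\beta(k)<\infty$. More recent limit theorems for $U$-statistics of $\beta$-mixing data are in [14]. Here we determine, up to logarithmic factors, how far $e_n$ is from its limit.

The model for such a result is the theorem of Komlós, Major and Tusnády [17]. It places the unnormalized sequential empirical process of i.i.d. real variables within $O(\log^2n)$ of a Kiefer process. For mixing data, Berkes and Philipp [3] obtained an error $n^{1/2}(\log n)^{-\lambda}$, and Dedecker, Merlevède and Rio gained a power of $n$ in [6, 7]. The closest result to ours is [7]. It gives the error $n^{1/p}$ up to logarithms when $\beta(k)=O(k^{1-p})$ with $2<p\le3$, and shows that this is optimal. It does not go below $n^{1/3}$, however fast the sequence mixes.

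For empirical $U$-processes, almost sure invariance principles were proved by Dehling, Denker and Philipp [8] for i.i.d. data and by Wendler [24], with a logarithmic rate, for dependent data. Vector-valued $U$-statistics of independent data are treated in [18].

Even for a single bounded sum, blocking arguments stop at $n^{1/4+\varepsilon}$ (see [15]). The better rates known to us require a representation by independent innovations [2, 25] or a Markov chain with regenerations [20]. A general mixing sequence comes with neither. In our setting there is a further difficulty: the linear part of $e_n$ consists of averages of indicators, so it cannot be reduced to the uniform empirical process.

Write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The $\beta$-mixing coefficients are
$$
\beta(Y,Y')=d_{TV}(\mathbb P_{(Y,Y')},\mathbb P_Y\otimes\mathbb P_{Y'}),\qquad \beta(k)=\beta\big((X_i)_{i\le0},(X_i)_{i\ge k}\big).
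$$
Our only assumption on the data and the kernel is the following.

**(A)** There are $c>0$ and $p>2$ such that $\beta(k)\le ck^{1-p}$ for all $k\ge1$.

The probability space is assumed to carry a uniform random variable independent of the data.

### 1.1. Strong approximation of the two-sample $U$-statistic

Put $h_{1,s}(x)=\mathbb P\{g(x,X_0)\le s\}$ and $h_{2,s}(y)=\mathbb P\{g(X_0,y)\le s\}$. For $a,b\in\{1,2\}$ and $u\ge0$, let
$$
S_a(s,u)=\sum_{1\le i\le u}\big(h_{a,s}(X_i)-\mathbb Eh_{a,s}(X_0)\big),\qquad
C_{a,b}(s,s')=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(h_{a,s}(X_0),h_{b,s'}(X_k)\big).
$$
A *Kiefer process* is a centered Gaussian process $K=(K_1,K_2)$ with
$$\mathbb E[K_a(s,u)K_b(s',u')]=\min(u,u')\,C_{a,b}(s,s').$$
We always use the regular version described in Section 2.2.1. Define
$$
W_n(s,t)=n^{-1/2}\big[(1-t)K_1(s,nt)+t\,(K_2(s,n)-K_2(s,nt))\big],
$$
$$
W_n'(s,t)=W_n(s,t)-\frac{2t(1-t)}{n^{3/2}}\int_0^n\big(K_1(s,u)+K_2(s,n)-K_2(s,u)\big)\,du.
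$$
By scaling, $(W_n,W_n')$ has the law of $(W,W'):=(W_1,W_1')$ for every $n$. The process $W$ is the limit in [11, Theorem 1.1]. We measure the error by
$$
\Delta_n=\max_{a}\sup_{s,\,u\le n}|S_a(s,u)-K_a(s,u)|+\sqrt n\,\|e_n-W_n\|_\infty+\sqrt n\,\|e_n'-W_n'\|_\infty,
$$
where $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d\times[0,1]$.

**Theorem 1.1.** *Assume (A). There is a constant $C=C(c,p,d)$ such that, for every measurable $g$ and all integers $n\ge2$ and $1\le q\le n$, one can construct a Kiefer process with*
$$
\mathbb P\big\{\Delta_n>Cq(\log n)^{d+9/2}\big\}\le C\big(n^{-2}+\delta(n,q)\big),\qquad \delta(n,q):=\frac nq\sum_{j\ge1}\beta(jq).
$$

**Theorem 1.2.** *Assume (A). For every measurable $g$, one can construct a single Kiefer process such that*
$$\Delta_n=O\big(n^{1/p}(\log n)^{d+5}\big)\quad\text{almost surely.}$$
*If $\beta(k)$ decays geometrically, one can construct it so that*
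$$\Delta_n=O\big((\log n)^{d+13/2}\big)\quad\text{almost surely.}$$

The powers of the logarithm are not claimed to be optimal. The power of $n$ is optimal, as the next proposition shows; compare the lower bound in [7].

**Proposition 1.3.** *Let $p>2$ and $g(x,y)=x$. There is a stationary sequence with uniform marginals on $[0,1]$ that satisfies (A) and has the following property. For every $\lambda>0$ and all processes $\widetilde W_n$ that are continuous in $s$, in particular for all copies of $W$,*
$$\liminf_{n\to\infty}\mathbb P\big\{\|e_n-\widetilde W_n\|_\infty\ge\lambda n^{1/p-1/2}\big\}>0.$$

*Remark 1.4.* For $g(x,y)=x$, the process $S_1$ is the ordinary sequential empirical process in $\mathbb R^d$. Theorem 1.2 therefore removes the restriction $p\le3$ from [7]. Under geometric mixing it replaces $n^{1/3}$ by a power of $\log n$.

*Remark 1.5.* The assumptions of [11] imply (A) with $p=3$. For symmetric $g$ we have $K_1=K_2$, so that $W'(s,t)=(1-2t)(K_1(s,t)-tK_1(s,1))$. This process vanishes at $t=1/2$. The covariance stated for the limit of $e_n'$ in [11, Theorem 1.3 and Remark 1.4] should therefore be replaced by that of $W'$.

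Both theorems rest on a Gaussian approximation of mixing vectors in which the dimension enters only through its logarithm. Stationarity is not needed here. Let $|\cdot|$ denote the Euclidean norm. For a finite nonempty subset $\mathcal A$ of the unit ball of $\mathbb R^N$, write $\|x\|_{\mathcal A}=\max_{v\in\mathcal A}|\langle v,x\rangle|$.

**Theorem 1.6.** *Let $Z_1,\dots,Z_M$ be centered random vectors in $\mathbb R^N$ with $|Z_j|\le1$, and let $S$ be their sum. Put*
$$
b_l=\max_j\beta\big((Z_i)_{i\le j},(Z_i)_{i>j+l}\big),\qquad \delta=M\sum_{l\ge1}b_l .
$$
*For every $\ell\ge\log(3MN|\mathcal A|)$, one can construct $G\sim\mathcal N(0,\operatorname{Cov}S)$ such that*
$$\mathbb P\{\|S-G\|_{\mathcal A}>C\ell^{7/2}\}\le C(e^{-\ell}+\delta),$$
*where $C$ is an absolute constant.*

### 1.2. Application

The Kolmogorov–Smirnov and Cramér–von Mises functionals considered in [11] correspond to
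$$
\Phi(f)=\|f\|_\infty\qquad\text{and}\qquad \Phi(f)=\sup_{0\le t\le1}\Big(\int f(s,t)^2\,d\nu(s)\Big)^{1/2},
$$
where $\nu$ is a probability measure. Theorem 1.1 bounds the error in level made by using the quantiles of their limit laws.

**Corollary 1.7.** *Assume (A). For either functional and every $x_0>0$,*
$$
\sup_{x\ge x_0}\big|\mathbb P\{\Phi(e_n')>x\}-\mathbb P\{\Phi(W')>x\}\big|=O\big(n^{-\frac{p-2}{2p+2}}(\log n)^{d+9/2}\big).
$$
*Under geometric mixing, the bound is $O(n^{-1/2}(\log n)^{d+11/2})$. The same statements hold for $e_n$ and $W$.*

## 2. Proof

The argument has four steps.

1. We couple a sum of independent vectors with a Gaussian vector that is independent of a given environment. We follow Eldan, Mikulincer and Zhai [13] in running martingale embeddings of the summands in parallel. They estimate the resulting error in Hilbert–Schmidt norm, whereas we estimate it in operator norm.
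2. We reveal a mixing sequence in $O(\log M)$ rounds. In each round, the variables that are still hidden separate the revealed ones into almost independent groups. The separators are revealed in later rounds, so no block is discarded. This is the main new step, and it proves Theorem 1.6. Hierarchical constructions of a related kind occur in the finitary coding of finitely dependent processes [22], and one round of conditioning on innovations is used in [2].
3. We encode the whole linear part of $e_n$, time parameter included, as a single sum of vectors. This uses the dyadic factorization familiar from discrepancy theory [19].
4. We bound the degenerate part of Hoeffding's decomposition.

Standard facts are collected in Appendix A. Couplings are realized on our probability space by Fact A.2. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

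### 2.1. Proof of Theorem 1.6

In this subsection, $C$ denotes absolute constants.

#### 2.1.1. Two lemmas on covariance matrices

**Lemma 2.1.** *Let $\Sigma,\Sigma'$ be covariance matrices and let $\ell\ge\log(3|\mathcal A|)$. Suppose that one of the following holds:*

*(i) $\|\Sigma-\Sigma'\|\le\sigma^2$;*

*(ii) $\Sigma$ and $\Sigma'$ are the covariances of centered vectors $V,V'$ with $\mathbb E|V-V'|^2\le\sigma^2$.*

*Then $G\sim\mathcal N(0,\Sigma)$ and $G'\sim\mathcal N(0,\Sigma')$ can be coupled so that $\mathbb P\{\|G-G'\|_{\mathcal A}>2\sigma\sqrt\ell\}\le2e^{-\ell}$.*

*Proof.* In case (i), operator monotonicity of the square root gives $\sqrt\Sigma\preceq\sqrt{\Sigma'+\sigma^2I}\preceq\sqrt{\Sigma'}+\sigma I$, and the same holds with the roles exchanged. Apply the two square roots to one standard Gaussian vector. In case (ii), take $(G,G')$ Gaussian with the covariance of $(V,V')$. In both cases, $\langle v,G-G'\rangle$ is centered Gaussian with variance at most $\sigma^2$ for $v\in\mathcal A$. A union bound finishes the proof. ∎

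**Lemma 2.2.** *Let $Q_1,\dots,Q_m$ be independent $N\times N$ matrices with $0\preceq Q_k\preceq I$. Put $A=\sum_kQ_k$ and $\bar A=\mathbb EA$. If $\ell\ge\log(3mN)$, then*
$$\mathbb P\big\{\|A^{1/2}-\bar A^{1/2}\|>C\ell^{3/2}\big\}\le Ce^{-3\ell}.$$

*Proof.* Fix $\lambda>0$ and put $Y=(\bar A+\lambda)^{-1/2}$. The matrices $H_k=Y(Q_k-\mathbb EQ_k)Y$ have norm at most $1/\lambda$, and
$$\sum_k\mathbb EH_k^2\preceq\sum_k\mathbb E(YQ_kY)^2\preceq\lambda^{-1}Y\bar AY\preceq\lambda^{-1}I.$$
Let $0<\varepsilon\le1$. By Fact A.3, the inequalities
$$-\varepsilon(\bar A+\lambda)\preceq A-\bar A\preceq\varepsilon(\bar A+\lambda)\tag{2.1}$$
fail with probability at most $2Ne^{-3\lambda\varepsilon^2/8}$.

Put $\lambda_0=256\ell$ and $\lambda_1=m^2\lambda_0$. Apply this bound with $\varepsilon=4\sqrt{\ell/\lambda}$ to the at most $4\ell$ values $\lambda=2^i\lambda_0$ in $[\lambda_0,\lambda_1]$. Outside an event of probability at most $8\ell Ne^{-6\ell}\le Ce^{-3\ell}$, we get (2.1) for all $\lambda\in[\lambda_0,\lambda_1]$, with $\varepsilon=6\sqrt{\ell/\lambda}\le1/2$. For $\lambda>\lambda_1$, (2.1) always holds with $\varepsilon=m/\lambda\le1/2$.

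Let $R(\lambda)=(\bar A+\lambda)^{-1}-(A+\lambda)^{-1}$. We always have $\|R(\lambda)\|\le1/\lambda$, and (2.1) with $\varepsilon\le1/2$ gives $\|R(\lambda)\|\le2\varepsilon/\lambda$. The formula $\sqrt x=\pi^{-1}\int_0^\infty x(x+\lambda)^{-1}\lambda^{-1/2}d\lambda$ now yields
$$
\pi\|A^{1/2}-\bar A^{1/2}\|\le\int_0^\infty\sqrt\lambda\,\|R(\lambda)\|\,d\lambda
\le2\sqrt{\lambda_0}+12\sqrt\ell\,\log\frac{\lambda_1}{\lambda_0}+\frac{4m}{\sqrt{\lambda_1}}\le C\ell^{3/2}.\qquad∎
$$

#### 2.1.2. Independent summands in a random environment

**Proposition 2.3.** *Let $(\eta_k,\xi_k)$, $1\le k\le m$, be independent pairs, each taking finitely many values. Suppose that $\xi_k\in\mathbb R^N$, $|\xi_k|\le1$ and $\mathbb E[\xi_k\mid\eta_k]=0$. Let $\ell\ge\log(3mN|\mathcal A|)$. Then these pairs can be coupled with a vector $G\sim\mathcal N(0,\sum_k\mathbb E\xi_k\xi_k^\top)$ that is independent of $(\eta_k)_{k\le m}$ and satisfies*
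$$\mathbb P\Big\{\Big\|\sum_k\xi_k-G\Big\|_{\mathcal A}>C\ell^{5/2}\Big\}\le Ce^{-\ell}.$$

*Proof.* We first embed a finitely supported law $\pi$ on the unit ball, by binary splitting in the manner of Dubins [12]. Start at the barycenter of $\pi$, and stop if $\pi$ is a point mass. Otherwise choose an extreme point $x$ of the convex hull of its support, and write $\pi=\lambda\delta_x+(1-\lambda)\pi'$ with $\lambda=\pi(\{x\})$. The barycenter of $\pi$ lies strictly between $x$ and the barycenter $x'$ of $\pi'$. Move along this segment according to a real Brownian motion $w$ until an endpoint is reached. This endpoint is $x$ with probability $\lambda$, in which case we stop. Otherwise we continue from $x'$ with the law $\pi'$.

For centered $\pi$, this gives a martingale $\zeta_t=\int_0^tu\,dw$ that stays in the unit ball and stops at a time $\tau$ with law $\pi$. Here $|u(t)|=\mathbf 1\{t<\tau\}$. By the Itô isometry,
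$$\mathbb E[(\tau-t)^+\mid\mathcal F_t]=\mathbb E[|\zeta_\tau|^2-|\zeta_t|^2\mid\mathcal F_t]\le\mathbf 1\{\tau>t\}.$$
Markov's inequality then gives $\mathbb P\{\tau>2j\}\le2^{-j}$ for integers $j\ge0$. With $T=6\lceil\ell\rceil$, we obtain
$$\mathbb E(\tau-T)^+\le\mathbb P\{\tau>T\}\le e^{-2\ell}.\tag{2.2}$$

Take independent Brownian motions $w_k$, independent of $\eta=(\eta_k)_k$, and use $w_k$ to embed the conditional law of $\xi_k$ given $\eta_k$. We may thus assume that $\xi_k=\int_0^\infty u_k\,dw_k$. The processes $u_k$ are independent, since $u_k$ is a function of $(\eta_k,w_k)$. Put
$$\Xi_t=\sum_k\int_0^tu_k\,dw_k,\qquad A_t=\sum_ku_k(t)u_k(t)^\top,\qquad\bar A_t=\mathbb EA_t.$$
Let $\Pi_t$ be the orthogonal projection onto the range of $A_t$, and let $B'$ be an independent Brownian motion in $\mathbb R^N$. With $\dagger$ denoting the pseudo-inverse, define
$$dB_t=(A_t^{1/2})^\dagger\,d\Xi_t+(I-\Pi_t)\,dB_t'.$$
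By Lévy's characterization, $B$ is a standard Brownian motion in a filtration whose initial $\sigma$-algebra contains $\eta$. Hence $B$ is independent of $\eta$. Moreover, $d\Xi_t=A_t^{1/2}dB_t$.

The vector $G=\int_0^\infty\bar A_t^{1/2}\,dB_t$ is Gaussian and independent of $\eta$. Its covariance is $\int_0^\infty\bar A_t\,dt=\sum_k\mathbb E\xi_k\xi_k^\top$. Writing $E_t=A_t^{1/2}-\bar A_t^{1/2}$, we have
$$\sum_k\xi_k-G=\int_0^\infty E_t\,dB_t.$$
By (2.2),
$$\mathbb E\Big|\int_T^\infty E_t\,dB_t\Big|^2\le4\int_T^\infty\operatorname{tr}\bar A_t\,dt\le4me^{-2\ell}\le4e^{-\ell}.$$
So this part of the integral has norm at most $1$ outside an event of probability $4e^{-\ell}$.

For the remaining part, note that $\|E_t\|^2\le m$ always holds. By Lemma 2.2,
$$\mathbb E\int_0^T\|E_t\|^2\mathbf 1\{\|E_t\|>C\ell^{3/2}\}\,dt\le CTme^{-3\ell}\le Ce^{-\ell}.$$
Therefore $\int_0^T\|E_t\|^2dt\le y:=C\ell^4$ outside an event of probability $Ce^{-\ell}$. For $v\in\mathcal A$, the exponential martingale inequality gives
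$$\mathbb P\Big\{\Big|\int_0^T\langle E_tv,dB_t\rangle\Big|>2\sqrt{\ell y},\ \int_0^T\|E_t\|^2dt\le y\Big\}\le2e^{-2\ell}.$$
Summing over $v\in\mathcal A$ finishes the proof. ∎

#### 2.1.3. Revealing the sequence in rounds

We may assume that $\delta\le1$, since otherwise Theorem 1.6 is trivial. We may also assume that each $Z_j$ takes finitely many values. To see this, partition the unit ball into finitely many sets of diameter at most $1/M$, and replace $Z_j$ by its conditional expectation given the set that contains it. This changes $S$ by at most $1$ and does not increase the $b_l$. Lemma 2.1(ii) accounts for the change of covariance.

We define sets of *revealed* sites $\emptyset=R_0\subset R_1\subset\dots\subset R_{\bar r}=\{1,\dots,M\}$. Before round $r$, let $i_1<\dots<i_{m_r}$ be the *hidden* sites, that is, those outside $R_{r-1}$.

- The *new* sites of round $r$ are $i_1,i_5,i_9,\dots$. Adding them to $R_{r-1}$ gives $R_r$.
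- The *separators* of round $r$ are $i_3,i_7,i_{11},\dots$.
- The *groups* of round $r$ are the intervals left when the separators are removed from $\{1,\dots,M\}$.

Each group, except possibly the last, contains exactly one new site, together with the nearest hidden site on each side of it when these exist. Since $m_{r+1}\le3m_r/4$, we have
$$\bar r\le C\ell,\qquad\sum_rm_r\le4M,\qquad\sum_r\sqrt{m_r}\le C\sqrt M.\tag{2.3}$$

Write $Y_r=(Z_i)_{i\in R_r}$. We predict each $Z_j$ from the revealed variables around it. If $j\in R_r$, put $\widehat Z_{r,j}=Z_j$. If $j\notin R_r$, let $j^-<j<j^+$ be the nearest sites outside $R_r$, with $j^-=0$ or $j^+=M+1$ if there is none. Then put
$$\widehat Z_{r,j}=\mathbb E\big[Z_j\mid Z_i:\ j^-<i<j^+,\ i\ne j\big].$$
In particular, $\widehat Z_{0,j}=0$ and $\widehat Z_{\bar r,j}=Z_j$.

**Lemma 2.4.** *For all $r$ and $j$, we have $\mathbb E\big|\mathbb E[Z_j\mid Y_r]-\widehat Z_{r,j}\big|\le12b_1$.*

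*Proof.* We may assume that $j\notin R_r$. Consider the left block $(Z_i)_{i<j^-}$, the middle block $(Z_i)_{j^-<i<j^+}$ and the right block $(Z_i)_{i>j^+}$. By Fact A.1(b), their joint law is within $2b_1$ of the product of their laws. The joint law of the two outer blocks is within $b_1$ of the product of theirs. So the $\beta$-coefficient between the middle block and the pair of outer blocks is at most $3b_1$.

The quantity to be bounded equals $\mathbb E\langle Z_j-\widehat Z_{r,j},\psi(Y_r)\rangle$ for some function $\psi$ with $|\psi|\le1$. If the middle block is made independent of the outer blocks, this expectation vanishes by the definition of $\widehat Z_{r,j}$. The integrand is bounded by $2$, so Fact A.1(a) gives the result. ∎

Every site $k$ is new in exactly one round $r$. Let $J_k$ be its group in that round, and put
$$
\eta_k=(Z_i)_{i\in J_k\cap R_{r-1}},\qquad D_k=\sum_{j\in J_k\setminus R_{r-1}}\big(\widehat Z_{r,j}-\widehat Z_{r-1,j}\big).
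$$
This sum has at most three terms, so $|D_k|\le6$. Also $\mathbb ED_k=0$. The separators remain hidden during round $r$, so $D_k$ is a function of $(\eta_k,Z_k)$.

The predictor of a separator does not change in round $r$, because its nearest hidden sites are not new. The predictors of previously revealed sites do not change either. Telescoping over the rounds therefore gives the exact identity
$$S=\sum_{k=1}^MD_k.$$

By Lemma 2.4 and the tower property, $\mathbb E|\mathbb E[D_k\mid Y_{r-1}]|\le72b_1$. Put $\varepsilon_k=\mathbb E[D_k\mid\eta_k]$ and $\xi_k=D_k-\varepsilon_k$. Both are centered functions of $(Z_i)_{i\in J_k\cap R_r}$, and
$$
|\varepsilon_k|\le6,\quad\mathbb E|\varepsilon_k|\le Cb_1,\qquad
|\xi_k|\le12,\quad\mathbb E[\xi_k\mid\eta_k]=0,\quad\mathbb E\big|\mathbb E[\xi_k\mid Y_{r-1}]\big|\le Cb_1.\tag{2.4}
$$

**Lemma 2.5.** *Let $V=\sum_{k=1}^M\xi_k$ and $\Sigma_*=\sum_{k=1}^M\mathbb E\xi_k\xi_k^\top$. Then*
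$$\mathbb E|S-V|^2\le C\delta\qquad\text{and}\qquad\|\operatorname{Cov}V-\Sigma_*\|\le C\ell\delta.$$

*Proof.* If at least $l\ge1$ sites lie between $J_k$ and $J_{k'}$, then Fact A.1(a) gives
$$|\mathbb E\langle\varepsilon_k,\varepsilon_{k'}\rangle|+\|\mathbb E\xi_k\xi_{k'}^\top\|\le Cb_l.\tag{2.5}$$
Two groups of the same round that are $l$ places apart have $l$ separators between them. Also, $\mathbb E|\varepsilon_k|^2\le Cb_1$ by (2.4). The sum of the $\varepsilon_k$ of round $r$ therefore has second moment at most $Cm_r\sum_lb_l$. Minkowski's inequality and (2.3) give the first assertion.

For the second assertion, fix a site $k'$ that is new in round $r'$, and a round $r\ge r'$. We claim that
$$\sum_{k\ne k',\ k\text{ new in round }r}\|\mathbb E\xi_k\xi_{k'}^\top\|\le C\sum_{l\ge1}b_l.$$
For $r=r'$, this follows from (2.5).

For $r>r'$, the vector $\xi_{k'}$ is a function of $Y_{r-1}$, so every term is at most $Cb_1$ by (2.4). The interval $J_{k'}$ contains at most two sites outside $R_{r'}$. It thus contains at most two separators of round $r$, and meets at most three groups of that round. On either side, the $l$-th group beyond these is separated from $J_{k'}$ by at least $l-1$ sites. Using (2.5) for $l\ge2$ proves the claim.

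Summing the claim over $k'$ and $r$ bounds $\sum_{k\ne k'}\|\mathbb E\xi_k\xi_{k'}^\top\|$ by $C\bar r\delta\le C\ell\delta$. ∎

#### 2.1.4. Construction of the Gaussian vector

Fix a round $r$. Let $V_r$ and $\Sigma_r$ be the sums of $\xi_k$ and of $\mathbb E\xi_k\xi_k^\top$ over its new sites. Let $P_r$ be the law of $Y_r$, and let $P_r^*$ be the product of its marginals on the groups of round $r$. By Fact A.1(b),
$$d_{TV}(P_r,P_r^*)\le m_rb_1.\tag{2.6}$$

Under $P_r^*$, the pairs $(\eta_k,\xi_k)$ of round $r$ are independent and keep their individual laws. If the last group has no new site, we attach to it the pair formed by its revealed variables and the zero vector. The environments $\eta_k$ then make up all of $Y_{r-1}$.

Apply Proposition 2.3 under $P_r^*$, to the vectors $\xi_k/12$ and with parameter $2\ell$. After rescaling, it provides a Markov kernel from the values of $Y_r$ to $\mathbb R^N$. When the input has law $P_r^*$, the output has law $\mathcal N(0,\Sigma_r)$, is independent of $Y_{r-1}$, and is close to $V_r$.

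Now feed the actual $Y_r$ into this kernel, using a fresh uniform variable $U_r$, and call the output $G_r$. Markov kernels contract total variation, so (2.6) gives
$$\mathbb P\{\|V_r-G_r\|_{\mathcal A}>C\ell^{5/2}\}\le Ce^{-2\ell}+m_rb_1,\tag{2.7}$$
$$d_{TV}\big(\mathbb P_{(Y_{r-1},G_r)},\ \mathbb P_{Y_{r-1}}\otimes\mathcal N(0,\Sigma_r)\big)\le2m_rb_1.\tag{2.8}$$
The vector $(G_1,\dots,G_{r-1})$ is a function of $Y_{r-1}$ and $(U_1,\dots,U_{r-1})$. These uniform variables are independent of $(Y_{r-1},G_r)$. Hence (2.8) remains true with $(G_1,\dots,G_{r-1})$ in place of $Y_{r-1}$.

By induction and (2.3), the law of $\sum_rG_r$ is within $8Mb_1$ of $\mathcal N(0,\Sigma_*)$. A maximal coupling gives $G_*\sim\mathcal N(0,\Sigma_*)$ that equals $\sum_rG_r$ outside an event of probability $8\delta$. Summing (2.7) over the rounds, we get
$$\mathbb P\{\|V-G_*\|_{\mathcal A}>C\ell^{7/2}\}\le C(e^{-\ell}+\delta).$$

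By Lemma 2.5, $\mathbb P\{|S-V|>1\}\le C\delta$. Finally, we use Lemma 2.1(i) to pass from the covariance $\Sigma_*$ to $\operatorname{Cov}V$, and Lemma 2.1(ii) to pass from $\operatorname{Cov}V$ to $\operatorname{Cov}S$. By Lemma 2.5 and $\delta\le1$, these two changes cost at most $C\ell$ outside an event of probability $4e^{-\ell}$. This proves Theorem 1.6. ∎

### 2.2. Proof of Theorem 1.1

From now on, constants may depend on $c$, $p$ and $d$.

#### 2.2.1. Hoeffding's decomposition and discretization

Let $\theta$ be the image of $\mu\otimes\mu$ under $g$. For a Borel set $O\subset\mathbb R^d$, define $h_{a,O}$, $S_a(O,u)$ and the covariances $C_{a,b}$ as before, with "$g\in O$" in place of "$g\le s$". The kernel
$$h_{3,O}(x,y)=\mathbf 1\{g(x,y)\in O\}-h_{1,O}(x)-h_{2,O}(y)+\theta(O)$$
is bounded by $2$ and has $\mu$-integral zero in each variable.

For an integer $m$ and a real $u\in[0,m]$, put
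$$
U(O,u,m)=\sum_{1\le i\le u<j\le m}\big(\mathbf 1\{g(X_i,X_j)\in O\}-\theta(O)\big).
$$
Let $V(O,m)$ be the same sum over $1\le i<j\le m$. Up to errors bounded by $m$, we have
$$U(O,u,m)=(m-u)S_1(O,u)+u\big(S_2(O,m)-S_2(O,u)\big)+\sum_{1\le i\le u<j\le m}h_{3,O}(X_i,X_j),\tag{2.9}$$
$$V(O,m)=\int_0^m\big(S_1(O,u)+S_2(O,m)-S_2(O,u)\big)\,du+\sum_{1\le i<j\le m}h_{3,O}(X_i,X_j).\tag{2.10}$$

We also have $|\mathbb P\{g(X_i,X_j)\in O\}-\theta(O)|\le\beta(j-i)$ and $[mt](m-[mt])/\binom m2=2t(1-t)+O(1/m)$. Identify $s$ with the set $(-\infty,s]$. Since $\sum_k\beta(k)<\infty$ and $|V|\le m^2$,
$$
\big|m^{3/2}e_m(s,t)-U(s,mt,m)\big|+\big|m^{3/2}e_m'(s,t)-U(s,mt,m)+2t(1-t)V(s,m)\big|\le Cm.\tag{2.11}
$$

Let $\mathcal O$ be the class of products of $d$ lower half-lines, open or closed, with $\emptyset$ and $\mathbb R$ allowed as factors. Given an integer $J\ge2$, cut each axis at the quantiles of orders $1/J,\dots,(J-1)/J$ of the corresponding marginal of $\theta$. This gives fewer than $2J$ *cells* on each axis: the cut points themselves, and open intervals of mass at most $1/J$.

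Let $\mathcal O_J\subset\mathcal O$ consist of the sets whose factors are unions of cells. Then $|\mathcal O_J|\le(2J)^d$. Every $O\in\mathcal O$ has brackets $O^\pm\in\mathcal O_J$ with
$$O^-\subset O\subset O^+,\qquad\theta(O^+\setminus O^-)\le d/J.\tag{2.12}$$

Put $\rho(O,O')=\theta(O\triangle O')$ and $\kappa=(p-2)/(p-1)$. For $f=h_{a,O}-h_{a,O'}$, we have $|f|\le1$ and $\mathbb Ef(X_0)^2\le\rho(O,O')$. Thus $|\operatorname{Cov}(f(X_0),f(X_k))|\le\min\{\rho(O,O'),2\beta(k)\}$ for $k\ge1$. Summing over $k$ and using (A), we find, for $u,u'\le n$,
$$\mathbb E\big(K_a(O,u)-K_a(O',u')\big)^2\le C\big(|u-u'|+n\rho(O,O')^\kappa\big).$$
By (2.12), the covering numbers of $\mathcal O\times[0,n]$ in the canonical metric of $K_a$ are at most $(Cn/\varepsilon)^C$ at radius $\varepsilon\le1$. By Fact A.5, $K$ has a version that is uniformly continuous in $(\rho,u)$ on bounded time intervals. This is the version we use.

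Fix $J=\lceil n^{1/\kappa}\rceil\ge n$. Let $\omega_n$ be the supremum of $|K_a(O,u)-K_a(O',u')|$ over $a\in\{1,2\}$, over $\rho(O,O')\le d/J$, and over $u,u'\le n$ with $|u-u'|\le1$. These increments have bounded variance, so Fact A.5 also gives
$$\mathbb P\{\omega_n>C\log n\}\le n^{-2}.\tag{2.13}$$

#### 2.2.2. Approximation of the linear part

Put $\Lambda_n=\max_a\sup_{O\in\mathcal O,\,u\le n}|S_a(O,u)-K_a(O,u)|$.

**Proposition 2.6.** *For $n\ge2$ and $1\le q\le n$, one can construct a Kiefer process with*
$$\mathbb P\{\Lambda_n>Cq(\log n)^{d+9/2}\}\le C\big(n^{-2}+\delta(n,q)\big).$$

*Proof.* We may assume that $\delta(n,q)\le1$. Split $\{1,\dots,Mq\}$ into $M=[n/q]$ consecutive blocks $B_j$ of length $q$. Choose $L\le C\log n$ with $2^{L-1}\ge2J$.

A list of at most $2^{L-1}$ items carries $L$ levels of dyadic intervals, which we truncate at the end of the list. Each item lies in $L$ of these intervals, and each initial segment is a disjoint union of at most $L$ of them. Applied to the blocks, this gives a family of time intervals $I$. Applied to the cells on each axis, it gives a family of dyadic boxes $D\subset\mathbb R^d$. Define
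$$
\varphi(x)=\big(h_{a,D}(x)-\theta(D)\big)_{a,D},\qquad\chi_i=\big(\mathbf 1\{i\in I\}\big)_I,\qquad Z_j=\sum_{i\in B_j}\chi_i\otimes\varphi(X_i).
$$
Each point of $\mathbb R^d$ lies in $L^d$ boxes. Therefore
$$\sum_Dh_{a,D}(x)^2\le\sum_Dh_{a,D}(x)=L^d,$$
and likewise for $\theta(D)$. It follows that $|\varphi|\le3L^{d/2}$ and $|Z_j|\le3q\gamma$, where $\gamma=L^{(d+1)/2}$.

Put $S=\sum_jZ_j$. For $O\in\mathcal O_J$ and $0\le j\le M$, we have $S_a(O,jq)=\langle v,S\rangle$ for a vector $v$ of zeros and ones with $|v|\le\gamma$. Let $\mathcal A$ be the set of the vectors $v/\gamma$. Both $|\mathcal A|$ and the dimension of $S$ are at most $n^C$.

The mixing coefficients of $(Z_j)$ satisfy $b_l\le\beta(lq)$. Apply Theorem 1.6 to $Z_j/(3q\gamma)$ with $\ell=C\log n$. We obtain $G\sim\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{Cov}S$, such that
$$\mathbb P\{\|S-G\|_{\mathcal A}>Cq\gamma(\log n)^{7/2}\}\le C\big(n^{-2}+\delta(n,q)\big).\tag{2.14}$$

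Next, let $\Sigma'$ be the covariance of the vector of increments of $K_a$ over the sets $D\times I$. Here an integer interval $\{i+1,\dots,i'\}$ stands for the time interval $(i,i']$. With $\Gamma_k=\mathbb E\varphi(X_0)\varphi(X_k)^\top$, we have
$$\Sigma'-\Sigma=\sum_{k\ne0}F_k\otimes\Gamma_k,\qquad F_k(I,I')=|I\cap I'|-|(I+k)\cap I'|.$$
Now $|F_k(I,I')|\le|(I\triangle(I+k))\cap I'|$. So every absolute row sum of $F_k$ is at most $2L\min(|k|,n)$. The same bound holds for the columns, hence also for $\|F_k\|$. Fact A.1(a) gives $\|\Gamma_k\|\le CL^d\beta(|k|)$. Consequently,
$$
\|\Sigma'-\Sigma\|\le C\gamma^2\sum_{k\ge1}\min(k,n)\beta(k)\le C\gamma^2\Big(q^2+nq\sum_{j\ge1}\beta(jq)\Big)\le C\gamma^2q^2.
$$

By Lemma 2.1(i), (2.14) also holds with a vector $G'\sim\mathcal N(0,\Sigma')$ in place of $G$. Construct a Kiefer process whose vector of increments is $G'$. Since $\gamma^2\le C(\log n)^{d+1}$, the required bound holds at all points $(O,jq)$ with $O\in\mathcal O_J$.

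For general $O\in\mathcal O$ and $u\le n$, take $j=[u/q]$. By (2.12) and $J\ge n$,
$$S_a(O^-,jq)-q-d\le S_a(O,u)\le S_a(O^+,jq)+q+d.$$
Also $|K_a(O^\pm,jq)-K_a(O,u)|\le q\,\omega_n$. We conclude by (2.13). ∎

#### 2.2.3. Negligibility of the degenerate part

**Proposition 2.7.** *Let $n\ge2$ and $1\le q\le n$. For every Kiefer process defined on the probability space of the data,*
$$\mathbb P\Big\{\max_{\max(2,n/2)\le m\le n}\Delta_m>C(\Lambda_n+q\log n)\Big\}\le C\big(n^{-2}+\delta(n,q)\big).$$

*Proof.* For $O\in\mathcal O_J$ and $u\le m\le n$, at most $n^C$ different sums of $h_{3,O}$ occur in (2.9) and (2.10). We first show that, outside an event of the stated probability, all of them are bounded by $Cnq\log n$.

Cut $\{1,\dots,n\}$ into blocks of length $q$, the last one possibly shorter, and color the blocks periodically with three colors. Assign to each pair $(i,j)$ a color carried by neither $i$ nor $j$. It suffices to treat the pairs assigned to one fixed color.

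Deleting the blocks of that color leaves at most $2n/q$ stretches. They have length at most $2q$ and are separated by gaps of length $q$. By Fact A.1(b), we may treat the stretches as independent at a cost of $2(n/q)\beta(q)$ in probability. This cost is paid once for all the sums.

The pairs within a single stretch contribute at most $4nq$ in total. The other pairs contribute a sum $\sum_{k<l}H_{kl}$, where $H_{kl}$ is a function of the $k$-th and $l$-th stretches. This function is bounded by $8q^2$ and has mean zero given either stretch. Apply Fact A.4 in $l$, and then in $k$ conditionally on the $l$-th stretch. For $r\ge2$, this gives
$$\Big\|\sum_{k<l}H_{kl}\Big\|_r\le(r-1)\Big(\sum_{k<l}\|H_{kl}\|_\infty^2\Big)^{1/2}\le16\,rnq.$$
Markov's inequality with $r=C\log n$ and a union bound prove the claim.

Let $\widetilde U$ and $\widetilde V$ be the linear parts of (2.9) and (2.10), with $K_a$ in place of $S_a$. On the event just obtained, for $O\in\mathcal O_J$,
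$$|U-\widetilde U|+|V-\widetilde V|\le Cn(\Lambda_n+q\log n).$$
For general $O\in\mathcal O$, (2.12) gives
$$U(O^-,u,m)-dn\le U(O,u,m)\le U(O^+,u,m)+dn,$$
and likewise for $V$. Replacing $O$ by $O^\pm$ changes $\widetilde U$ and $\widetilde V$ by at most $3n\omega_n$. By (2.13), the bound extends to all of $\mathcal O$.

Finally,
$$m^{3/2}W_m(s,t)=\widetilde U(s,mt,m),\qquad m^{3/2}W_m'(s,t)=\widetilde U(s,mt,m)-2t(1-t)\widetilde V(s,m).$$
The proposition now follows from (2.11) and $m\ge n/2$. ∎

Propositions 2.6 and 2.7 together prove Theorem 1.1. ∎

### 2.3. Proof of Theorem 1.2

Under (A), take $q_m=\lceil2^{m/p}\sqrt m\rceil$, so that $\delta(2^m,q_m)\le Cm^{-p/2}$. Under geometric mixing, take $q_m=\lceil Cm\rceil$ with $C$ so large that $\delta(2^m,q_m)\le2^{-m}$. In both cases, $\sum_m\delta(2^m,q_m)$ and $\sum_m\beta(q_m)$ converge. Also $q_m<2^m$ for all $m$ from some $m_0$ on.

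For $m\ge m_0$, consider the vectors
$$\mathbf X_m=(X_i:\ 2^m<i\le2^{m+1}-q_m).$$
By Fact A.1(c) and the Borel–Cantelli lemma, there are independent copies $\mathbf X_m^*$ such that, almost surely, $\mathbf X_m^*=\mathbf X_m$ for all large $m$.

Proposition 2.6, with $n=2^m$ and $q=q_m$, specifies a joint law for the first $2^m-q_m$ observations and a Kiefer process on $[0,2^m]$. Realize this law with $\mathbf X_m^*$ and a fresh uniform variable. The resulting Kiefer processes are independent. Concatenate them, after an independent initial piece on $[0,2^{m_0}]$. This gives a Kiefer process $K$ on $[0,\infty)$.

The omitted observations change the partial sums within the $m$-th dyadic interval by at most $q_m$. By Proposition 2.6 and the Borel–Cantelli lemma,
$$\Lambda_{2^m}=O\Big(\sum_{j\le m}q_j\,j^{d+9/2}\Big)\quad\text{almost surely.}$$
This is $O(2^{m/p}m^{d+5})$ in the first case and $O(m^{d+13/2})$ in the second. Proposition 2.7, with $n=2^m$ and $q=q_m$, and the Borel–Cantelli lemma give the same bounds for $\max_{2^{m-1}\le n\le2^m}\Delta_n$. ∎

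### 2.4. Proof of Proposition 1.3

Let $L_j$ and $\zeta_j$, $j\in\mathbb Z$, be independent random variables. Each $\zeta_j$ is uniform on $[0,1]$, and each $L_j$ is integer-valued with $\mathbb P\{L_j\ge k\}=k^{-p}$ for $k\ge1$. Say that $j$ *covers* $i$ if $j\le i<j+L_j$. Each $i$ covers itself and, almost surely, is covered by finitely many indices. Put $X_i=\zeta_j$, where $j$ is the smallest index that covers $i$. This sequence is stationary with uniform marginals.

The past $(X_i)_{i\le0}$ is a function of $(L_j,\zeta_j)_{j\le0}$. The future $(X_i)_{i\ge k}$ coincides with a function of $(L_j,\zeta_j)_{j\ge1}$ unless some $j\le0$ covers $k$. That event has probability at most $\pi_k=\sum_{l>k}l^{-p}$. Hence $\beta(k)\le2\pi_k$, and (A) holds.

Put $x=\lceil4\lambda n^{1/p}\rceil$. The probability that $L_j\ge2x$ for some $1\le j\le n/4$ tends to $1-\exp(-(8\lambda)^{-p}/4)>0$. The probability that, for some such $j$, an earlier index covers $j+x$ is at most $n(2x)^{-p}\pi_x$, which tends to $0$.

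Thus, with probability bounded away from zero, some value $\zeta_j$ occurs at least $x$ times among $X_1,\dots,X_{[n/2]}$. On that event, $e_n(\cdot,1/2)$ has a jump of size at least $x/(2\sqrt n)$. Its uniform distance to any continuous function is then at least $x/(4\sqrt n)\ge\lambda n^{1/p-1/2}$. ∎

### 2.5. Proof of Corollary 1.7

Let $\varepsilon_n$ be the asserted rate. Apply Theorem 1.1 with $q=\lceil n^{3/(2p+2)}\rceil$, or with $q=\lceil C\log n\rceil$ under geometric mixing. Since $\Phi$ is a seminorm bounded by $\|\cdot\|_\infty$,
$$\mathbb P\{|\Phi(e_n')-\Phi(W_n')|>C\varepsilon_n\}\le C\varepsilon_n.$$
By Fact A.5, the function $F(x)=\mathbb P\{\Phi(W')\le x\}$ is positive and log-concave on $(0,\infty)$. Being also nondecreasing and bounded by $1$, it is Lipschitz on $[x_0/2,\infty)$. This gives the assertion for $e_n'$. The proof for $e_n$ is the same. ∎

## Appendix A. Facts on mixing sequences and classical inequalities

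**Fact A.1.**

(a) For bounded measurable $f$, we have $|\int f\,dP-\int f\,dQ|\le2\|f\|_\infty\,d_{TV}(P,Q)$.

(b) Let $\beta_k=\beta((Y_1,\dots,Y_{k-1}),Y_k)$. By induction, the law of $(Y_1,\dots,Y_m)$ is within $\sum_{k=2}^m\beta_k$ of the product of its marginals in total variation.

(c) (Berbee [1].) With the same notation, on an extension of the probability space there are independent $Y_k^*$, $k\ge1$, such that $Y_k^*$ has the law of $Y_k$ and $\mathbb P\{Y_k^*\ne Y_k\}\le\beta_k$.

**Fact A.2** (transfer, [16, Theorem 6.10]). Consider a law on a product of two standard Borel spaces whose first marginal is the law of $Y$. Let $U$ be uniform and independent of $Y$. Then $(Y,f(Y,U))$ has this law for some measurable $f$.

**Fact A.3** (matrix Bernstein inequality, [23, Theorem 1.4]). Let $H_k$ be independent centered symmetric $N\times N$ matrices with $\|H_k\|\le R$ and $\|\sum_k\mathbb EH_k^2\|\le\sigma^2$. Then
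$$\mathbb P\Big\{\Big\|\sum_kH_k\Big\|\ge\varepsilon\Big\}\le2N\exp\Big(-\frac{\varepsilon^2/2}{\sigma^2+R\varepsilon/3}\Big).$$

**Fact A.4** (Rio [21]). For real martingale differences $d_k$ and $r\ge2$, we have $\|\sum_kd_k\|_r^2\le(r-1)\sum_k\|d_k\|_r^2$.

**Fact A.5** (see [4]). Consider a centered Gaussian process with covering numbers $\mathsf N(\varepsilon)$ in its canonical metric. Suppose that $\mathcal D(\sigma)=\int_0^\sigma\sqrt{\log \mathsf N(\varepsilon)}\,d\varepsilon$ is finite. Then the process has a uniformly continuous version. The supremum of its increments over distances at most $\sigma$ exceeds $C\mathcal D(\sigma)+\sigma x$ with probability at most $e^{-x^2/2}$.

A centered Gaussian measure on a separable Banach space is log-concave and gives positive mass to every ball around the origin.
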